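# The Complexity of PAC Maxing from Medium to Weak Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the number of noisy comparisons needed to find an $\epsilon$-maximum of $n$ elements with probability $1-\delta$. If the underlying ordering splits into $k$ unknown tiers, each satisfying Medium Stochastic Transitivity (MST), this number is $\Theta\big(\frac{n}{\epsilon^2}(k+\log\frac1\delta)\big)$. The algorithm does not need to know $k$. The case $k=1$ removes the restriction on $\delta$ from the MST maxing theorem of Falahatgar et al. (2018). The case $k=\lceil n/2\rceil$ gives the tight bound $\Theta\big(\frac{n}{\epsilon^2}(n+\log\frac1\delta)\big)$ under Weak Stochastic Transitivity.

## 1. Introduction

### 1.1. Background and motivation

Maximum selection (maxing) from noisy pairwise comparisons arises in tournaments, crowdsourcing and the evaluation of search engines. Its cost depends on how consistent the preferences are. Falahatgar et al. (2018) showed that the cost is at least quadratic under weak transitivity. They also showed that it is linear under medium transitivity, provided that the error probability is not too small.

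These results leave open the optimal cost at high confidence, and the cost when medium transitivity fails in only a few places. We answer both with a single bound.

### 1.2. Notation and problem formulation

Let $S$ be a set of $n\ge2$ elements. Comparisons are independent, and $i$ wins against $j$ with an unknown probability $p_{i,j}=1-p_{j,i}$. Call $\tilde p_{i,j}=p_{i,j}-\frac12$ the *bias*. A comparison of an element with itself is a fair coin toss. Put
$$v(a)=\max_{c\in S}\tilde p_{c,a}.$$
Element $a$ is an *$\epsilon$-maximum* if $v(a)\le\epsilon$.

A model satisfies *Weak Stochastic Transitivity (WST)* if it has a total ordering $\succ$ in which $i\succ j$ implies $\tilde p_{i,j}\ge0$. Three further conditions concern triples $i\succ j\succ l$:

- *Medium Stochastic Transitivity (MST):* $\tilde p_{i,l}\ge\min(\tilde p_{i,j},\tilde p_{j,l})$.
- *Strong Stochastic Transitivity (SST):* $\tilde p_{i,l}\ge\max(\tilde p_{i,j},\tilde p_{j,l})$.
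- *Stochastic Triangle Inequality (STI):* $\tilde p_{i,l}\le\tilde p_{i,j}+\tilde p_{j,l}$.

We call a WST model a *$k$-tier model* if its ordering splits into at most $k$ blocks of consecutive elements, the *tiers*, with MST holding inside each tier. Across tiers only WST is required. MST models are the $1$-tier models, and every WST model is an $\lceil n/2\rceil$-tier model. If deleting $d$ *outliers* from the ordering restores MST, the model is a $(2d+1)$-tier model.

An algorithm has *complexity $T$* on a class if, on every model in the class, with probability $\ge1-\delta$ it stops within $T$ comparisons and outputs an $\epsilon$-maximum. This is the guarantee used by Falahatgar et al. (2018). Stopping the algorithm after $T$ comparisons turns it into a worst-case budget.

To *estimate* $\tilde p_{c,a}$ from $N$ comparisons means to compare the pair $\lceil N\rceil$ fresh times and subtract $\frac12$ from the fraction won by $c$. Logarithms are natural unless a base is shown.

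### 1.3. Related work

Feige et al. (1994) solved maxing under constant noise. Under SST and STI, Yue and Joachims (2011) gave a near-linear PAC algorithm, and Falahatgar et al. (2017b) obtained the optimal $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$. Falahatgar et al. (2017a) then removed STI. See Bengs et al. (2021) for a survey.

The closest work is Falahatgar et al. (2018). Their Theorem 8 attains the same rate under MST for $\delta\ge\min(1/n,e^{-n^{1/4}})$. For smaller $\delta$ their bounds are $O(\frac n{\epsilon^2}\log^2\frac n\delta)$ and the brute-force $O(\frac{n^2}{\epsilon^2}\log\frac n\delta)$. The latter is also their upper bound under WST, where their Theorem 1 gives $\Omega(n^2)$ for $\epsilon=1/4$.

Other work gives gap-dependent bounds for exact answers. Lou et al. (2022) study exact ranking under WST. Karnin (2016), Maiti et al. (2024) and Saad et al. (2026) identify an exact Condorcet winner. The upper and lower bounds of Saad et al. separate the cost of finding a defeating opponent from the cost of confirming it. If every non-winner loses to some element by at least $\Delta$, they use $(n^2+n\log\frac1\delta)/\Delta^2$ comparisons, up to logarithmic factors that include $\log\log\frac1\delta$. This anticipates the form of our WST bound, which assumes no gap and has no extra factors.

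Choosing an $\epsilon$-maximum from a list of candidates is a maximin identification problem (Garivier et al., 2016; Li et al., 2026). Our selection routine uses the tests of doubling length with moving thresholds of Grossman and Moshkovitz (2016). In their setting of infinitely many coins, a fixed budget must lose a factor $(\log\log\frac1\delta)^2$ (Gong and Sellke, 2023). We show that maxing avoids this loss.

## 2. New results and Outline

**Theorem 1.** *For all $n\ge2$, $1\le k\le n$, $0<\epsilon\le1/4$ and $0<\delta\le1/8$, the optimal complexity of maxing on $k$-tier models is*
$$\Theta\Big(\frac n{\epsilon^2}\Big(k+\log\frac1\delta\Big)\Big),$$
*with absolute constants. One algorithm, which is not told $k$, attains this bound for every $k$.*

The lower bound is Theorem 2 in Section 3, and the upper bound is Theorem 7 in Section 4. Together they answer three questions.

**MST.** Does linear maxing need a restriction on $\delta$? No. MST costs the same as SST at every confidence level.

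**WST.** Must the quadratic term be multiplied by $\log n$ or by $\log\frac1\delta$? No, only by $1/\epsilon^2$.

**Between MST and WST.** Does linear maxing survive some violations of MST? Yes. The MST rate persists exactly as long as $k=O(\log\frac1\delta)$.

| Model | Falahatgar et al. (2018) | This paper |
|---|---|---|
| MST | $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ if $\delta\ge\min(1/n,e^{-n^{1/4}})$ | $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ |
| $d$ outliers | only the WST upper bound | $\Theta(\frac n{\epsilon^2}(d+\log\frac1\delta))$ |
| $k$ tiers | only the WST upper bound | $\Theta(\frac n{\epsilon^2}(k+\log\frac1\delta))$ |
| WST | $\Omega(n^2)$ and $O(\frac{n^2}{\epsilon^2}\log\frac n\delta)$ | $\Theta(\frac n{\epsilon^2}(n+\log\frac1\delta))$ |

*Table 1.* Complexity of maxing. The last column holds with or without STI.

**Interpretation.** The costs of inconsistency and of confidence add. In particular, once $\delta\le e^{-n}$, maxing under WST costs no more than under SST with STI, up to a constant. At $\delta=e^{-n}$ our bounds for MST and WST improve those of Falahatgar et al. (2018) by a factor of order $n$.

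## 3. Lower bound for $k$ tiers

We generalize the hidden path of Falahatgar et al. (2018). The elements form $k$ groups arranged along a hidden path. Each group except the first is beaten by one hidden member of the preceding group, and all other pairs are tied.

We compare this model with one in which the path is closed into a cycle. To find the first group, an algorithm must sample a constant fraction of the cycle's links many times. A counting argument shows that locating so many links is expensive. The proof is in Appendix A.

**Theorem 2.** *In the parameter range of Theorem 1, every algorithm for $k$-tier models has complexity $\Omega(\frac n{\epsilon^2}(k+\log\frac1\delta))$. This holds even for models that satisfy STI, satisfy SST inside each tier, and have at most $k-1$ outliers.*

## 4. PAC maxing for $k$ tiers

**Outline.** HALVE finds the strongest opponents of a given element. SELECT uses it to choose from a list that contains a good candidate. CLIMB and SHORTLIST produce such a list, and only they use transitivity. Throughout, $0<\epsilon\le1/2$.

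### 4.1. HALVE

HALVE takes a set $Q$, an anchor $a$, a list size $m\le|Q|$, an accuracy $\theta\le1$ and a confidence exponent $\ell\ge m$. It is a form of median elimination (Even-Dar et al., 2006).

**Algorithm 1** HALVE$(Q,a,m,\theta,\ell)$

1. Set $U\leftarrow Q$.
2. For $r=1,2,\dots$, while $|U|>m$:
   - Set $s_r=(r+2)\ell$ and $\theta_r=\theta/(2r^2)$.
   - Estimate $\tilde p_{c,a}$ for each $c\in U$ from $8s_r/\theta_r^2$ comparisons.
   - Keep in $U$ the $\max(m,\lceil|U|/2\rceil)$ elements with the largest estimates.
3. Return $U$.

Let $A_m(Q)$ be the average of the $m$ largest values of $\tilde p_{c,a}$ over $c\in Q$. Part (i) below is an aggregate-regret guarantee of the kind proved by Zhou et al. (2014). We also need part (ii), so Appendix B.1 proves both.

**Lemma 3.** *HALVE always uses $O(|Q|\ell/\theta^2)$ comparisons and returns a set $L$ of size $m$. For any fixed $w\in Q$, with probability $\ge1-e^{-\ell}$ both of the following hold:*

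*(i) $A_m(L)\ge A_m(Q)-\theta/\sqrt m$;*

*(ii) if $\tilde p_{w,a}>A_m(Q)+\theta$, then $w\in L$.*

### 4.2. SELECT

SELECT takes a nonempty set $C\subseteq S$ of candidates, a target $t\ge0$, an accuracy $\epsilon$ and a confidence exponent $\lambda\ge|C|$. It tests each candidate at levels of doubling cost. The difficulty is that a borderline candidate might pass many levels and then be rejected, wasting comparisons.

At level $j$, SELECT lists $2^j$ strong opponents of the candidate and looks up a *label* for each. A label is an accurate estimate of a bias that is computed once and then stored. The candidate is rejected if a single label is very large or if the average label is moderately large.

The single-label threshold never moves, so an opponent that causes a late rejection could also have caused an early one. It can stay off the earlier lists only by bad luck or because many opponents are strong, and the average detects the second case. The threshold for the average does move. However, averaging $2^j$ labels reduces the error by a factor $2^{j/2}$, so the increments are summable.

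**Algorithm 2** SELECT$(C,t,\epsilon,\lambda)$

1. Set $\theta=\epsilon/17$, $\rho=\lambda/|C|$, $J=\lfloor\log_2|C|\rfloor$ and $\ell_j=4\rho2^j$.
2. Set $\tau_0=t+\theta$ and $\tau_{j+1}=\tau_j+3\theta2^{-j/2}$.
3. For each $a\in C$:
   - For $j=0,\dots,J$:
     - Set $L\leftarrow$ HALVE$(S,a,2^j,\theta,\ell_j)$.
     - For each $c\in L$ with no stored label $y_{c,a}$, create one by estimating $\tilde p_{c,a}$ from $(n+\lambda)/\theta^2$ comparisons.
     - If $\max_{c\in L}y_{c,a}>t+16\theta$ or $2^{-j}\sum_{c\in L}y_{c,a}>\tau_j$, reject $a$ and go to the next candidate.
   - If no level rejected $a$, return $a$.
4. Return $\bot$.

The following theorem assumes no transitivity. Its proof is in Appendix B.2.

**Theorem 4.** *With probability $\ge1-3e^{-\lambda}$, SELECT uses $O(n\lambda/\epsilon^2)$ comparisons, any element $a$ that it returns has $v(a)\le t+\epsilon$, and it returns an element if $\min_{a\in C}v(a)\le t$.*

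This gives confidence amplification on any class of models. Suppose an algorithm finds an $\epsilon/2$-maximum with probability $\ge1/2$ using at most $T$ comparisons. Run it $\lambda=\lceil\log_2(4/\delta)\rceil$ times, collect the outputs in $C$, and call SELECT$(C,\epsilon/2,\epsilon/2,\lambda)$. The resulting complexity is $O((T+n/\epsilon^2)\log\frac1\delta)$.

### 4.3. CLIMB

CLIMB improves an anchor using growing random samples and rising thresholds, an idea taken from OPT-MAX-HIGH of Falahatgar et al. (2018). It runs at constant confidence and records its moves so that they can be checked later.

**Algorithm 3** CLIMB$(a,\epsilon)$

1. Set $b\leftarrow a$, $t_i=\frac\epsilon2(1+\frac1i)$ and $\theta_i=(t_i-t_{i+1})/3$.
2. For stages $i=\lceil\log_2n\rceil,\dots,1$:
   - If $i=1$, let $Q_i=S$. Otherwise let $Q_i$ be the set of elements seen in $\lceil6in/2^i\rceil$ independent uniform draws from $S$.
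   - Repeat at most $70i^3$ times:
     - Set $\{c\}\leftarrow$ HALVE$(Q_i,b,1,\theta_i,8i)$.
     - Estimate $\tilde p_{c,b}$ from $8i/\theta_i^2$ comparisons.
     - If the estimate exceeds $t_{i+1}+\theta_i$, move $b\leftarrow c$. Otherwise end the stage.
3. Return the sequence $b_0=a,b_1,\dots,b_h$ of anchors.

Lemma 5 is proved in Appendix B.3.

**Lemma 5.** *CLIMB always uses $O(n/\epsilon^2)$ comparisons, and $h=O(\log^4n)$. In a $k$-tier model, with probability $\ge1/2$ at least one of the following holds:*

*(a) $b_h$ is an $\epsilon$-maximum of $S$;*

*(b) some $b_g$ lies in a higher tier than $a$, and $\tilde p_{b_r,b_{r-1}}>\epsilon/2$ for all $1\le r\le g$.*

### 4.4. SHORTLIST

SHORTLIST runs CLIMB repeatedly from a base element. The base follows only those moves that pass a high-confidence check, so a tier once gained is not lost. Here $\lambda$ is a positive integer.

**Algorithm 4** SHORTLIST$(\epsilon,\lambda)$

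1. If $\lambda\ge n$, return $S$. Otherwise pick any base $a\in S$ and set $C\leftarrow\emptyset$.
2. Repeat $6\lambda$ times:
   - Set $(b_0,\dots,b_h)\leftarrow$ CLIMB$(a,\epsilon)$ and add $b_h$ to $C$.
   - For $r=1,\dots,h$, *check* the $r$-th move by estimating $\tilde p_{b_r,b_{r-1}}$ from $8(\lambda+\log(14n))/\epsilon^2$ comparisons. If the estimate exceeds $\epsilon/4$, set $a\leftarrow b_r$. Otherwise stop checking this sequence.
3. Return $C$.

Lemma 6 is proved in Appendix B.4.

**Lemma 6.** *SHORTLIST returns between $1$ and $6\lambda$ elements. In a $k$-tier model, with probability $\ge1-2e^{-\lambda}$, it uses $O(n\lambda/\epsilon^2)$ comparisons and, if $\lambda\ge k$, its output contains an $\epsilon$-maximum.*

### 4.5. Full Algorithm

Since $k$ is unknown, TIER-MAX doubles $\lambda$ until SELECT returns an element.

**Algorithm 5** TIER-MAX$(\epsilon,\delta)$

1. Set $\lambda\leftarrow\lambda_0=\lceil\log(6/\delta)\rceil$.
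2. Set $C\leftarrow$ SHORTLIST$(\epsilon/2,\lambda)$ and $a\leftarrow$ SELECT$(C,\epsilon/2,\epsilon/2,6\lambda)$.
3. If $a\ne\bot$, return $a$. Otherwise double $\lambda$ and go to step 2.

Theorem 7 is proved in Appendix B.5.

**Theorem 7.** *For every $k$-tier model and every $0<\delta\le1/2$, with probability $\ge1-\delta$, TIER-MAX outputs an $\epsilon$-maximum after $O(\frac n{\epsilon^2}(k+\log\frac1\delta))$ comparisons.*

## 5. Conclusion

Maxing on $k$-tier models has complexity $\Theta(\frac n{\epsilon^2}(k+\log\frac1\delta))$. This settles the order of the complexity under both MST and WST, jointly in $n$, $\epsilon$ and $\delta$. Our constants are large, and we make no claim about practical performance.

## A. Lower bound for $k$ tiers

**Outline.** We prove $T=\Omega(\frac n{\epsilon^2}\log\frac1\delta)$ for all $k$, and $T=\Omega(nk/\epsilon^2)$ for $k\ge3$. Together these give Theorem 2.

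Truncate the algorithm so that on every model, transitive or not, it outputs an element after at most $T$ comparisons. Put $\gamma=3\epsilon/2\le3/8$. The two KL divergences between a fair coin and a coin of bias $\gamma$ are at most $4\gamma^2$ and $-\frac12\log(1-4\gamma^2)$, so both are at most $5\gamma^2$. By data processing, for any laws $P,P'$ and any event $E$,
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2.\tag{1}$$

### A.1. The confidence term

This argument is standard. Let $P_0$ be the law of the run when all pairs are tied. Let $P_i$ be its law when $i$ beats every other element with bias $\gamma$ and the remaining pairs are tied. The latter model satisfies SST and STI, and $i$ is its only $\epsilon$-maximum.

Under $P_0$, at least $n-1$ elements are output with probability at most $1/2$. One of them, say $i$, takes part in at most $2T/(n-1)\le4T/n$ comparisons in expectation. Apply the chain rule, and then (1) to the event that the output is not $i$:
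$$\frac{4T}n\cdot5\gamma^2\ge\mathrm{KL}(P_0\|P_i)\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta.$$

### A.2. The tier term

**The models.** Let $k\ge3$. Fix a partition of $S$ into groups $G_1,\dots,G_k$, each of size at least $n/(2k)$. Choose a uniformly random permutation $\pi$ of $[k]$ consisting of a single cycle. Then choose *hubs* $h_u\in G_{\pi(u)}$ independently and uniformly.

In the model $M$, each $h_u$ beats every element of $G_u$ with bias $\gamma$, and all other pairs are tied. Since $k\ge3$, no pair is specified twice. The model $M_s$ is obtained from $M$ by making $h_s$ tie with all of $G_s$.

Order $M_s$ from the top as $G_s,G_{\pi^{-1}(s)},G_{\pi^{-2}(s)},\dots$, placing each hub last in the group that contains it. This is a $k$-tier model with all biases inside a tier equal to zero. Its $\epsilon$-maxima are exactly the elements of $G_s$.

Deleting the $k-1$ hubs $h_u$ with $u\ne s$ leaves only ties, so $M_s$ has at most $k-1$ outliers. STI also holds. If $i\succ j\succ l$ and $\tilde p_{i,l}=\gamma$, then $i=h_u$ and $j,l\in G_u$ for some $u\ne s$, so $\tilde p_{i,j}=\gamma$.

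A *cell* is a pair $(c,u)$ with $c\notin G_u$. It is *planted* if $c=h_u$. A comparison *touches* $(c,u)$ if it is between $c$ and a member of $G_u$. Each comparison touches at most two cells, of which at most one is planted.

Let $N=\lfloor1/(250\gamma^2)\rfloor$, and call a cell *heavy* if it is touched more than $N$ times. The number of heavy cells is at most
$$q=\lfloor2T/(N+1)\rfloor\le500\gamma^2T.$$
Let $H$ be the number of heavy planted cells. Let $P$ be the joint law of $M$ and the run on $M$. Put $r=\lceil k/3\rceil$, so that $r\le k/2$.

**Many planted cells are heavy.** Fix $M$ and $s$. The laws of the first $N$ outcomes in the cell $(h_s,s)$ under $M$ and $M_s$ have divergence at most $5\gamma^2N\le1/50$. By Pinsker's inequality they can be coupled to agree with probability $\ge9/10$. If they agree and the cell is not heavy in the run on $M$, then the two runs, sharing all other randomness, coincide. Therefore
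$$\tfrac78\le\Pr\nolimits_{M}(\text{output}\in G_s)+\Pr\nolimits_M\big((h_s,s)\text{ is heavy}\big)+\tfrac1{10}.$$
Averaging over $s$ and $M$ gives $\frac78\le\frac13+\mathbb E[H]/k+\frac1{10}$. Since $\mathbb E[H]/k\le\frac13+P(H\ge r)$, we obtain
$$P(H\ge r)\ge\tfrac1{10}.\tag{2}$$

**Removing the early information.** In the spirit of Simchowitz et al. (2017), we now alter the samples that the algorithm sees. Define $P'$ like $P$, except that the first $N$ comparisons touching each planted cell are fair coin tosses. By the chain rule, $\mathrm{KL}(P\|P')\le5\gamma^2Nk\le k/50$. By (1), (2) and $k\le3r$,
$$P'(H\ge r)\ge\exp(-k/5-10\log2)\ge e^{-8r}.\tag{3}$$

**Counting.** Generate $P'$ from the algorithm's internal randomness, a sequence of fair coins and a sequence of coins of bias $\gamma$, all independent of $M$. Fix these three. The run then depends on $M$ only through the answers to the question "is this cell planted?", asked at each cell's $(N+1)$-th touch. There are at most $q$ questions, all about distinct cells, and $H$ is the number of positive answers.

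If $H\ge r$, the positions of the first $r$ positive answers form one of $\binom qr$ sets. Each such set determines all answers up to its last position, and hence determines $r$ specific cells that must be planted.

At most $(k-1-r)!$ of the $(k-1)!$ possible cycles contain $r$ prescribed arcs. So $r$ given distinct cells are all planted with probability at most
$$\frac{(k-1-r)!}{(k-1)!}\Big(\frac{2k}n\Big)^r\le\Big(\frac{2k}{(k-r)n}\Big)^r\le\Big(\frac4n\Big)^r.$$
It follows that
$$P'(H\ge r)\le\binom qr\Big(\frac4n\Big)^r\le\Big(\frac{12eq}{nk}\Big)^r.$$
Comparing with (3) gives $q\ge nk/(12e^9)$. Hence $T=\Omega(nk/\epsilon^2)$. ∎

The ties are not essential. In the transitive models above, replace each zero bias between distinct elements by a small $\mu>0$ in the direction of the ordering. All the stated properties are preserved, and the success probability of a truncated algorithm is continuous in $\mu$.

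## B. PAC maxing for $k$ tiers

For a vector $z$ write $z(D)=\sum_{c\in D}z_c$. Let $z_c$ be the errors of independent estimates, each made from $N$ comparisons. Hoeffding's inequality gives, for fixed $D$ and either sign,
$$\Pr\Big(\pm z(D)>\sqrt{|D|s/(2N)}\Big)\le e^{-s}.\tag{4}$$

### B.1. Proof of Lemma 3

If round $r$ is run, it starts with $\lceil|Q|/2^{r-1}\rceil\le4|Q|/2^r$ elements. Each is compared $O(r^5\ell/\theta^2)$ times. Summing over $r$ gives the cost.

Write $x_c=\tilde p_{c,a}$. Condition on the past, and consider a round that reduces $U$ to $U'$. Let $u=|U|$ and $u'=|U'|$, so that $m\le u'$ and $u\le2u'$. Put $s=s_r\ge\max(m,3)$ and $N=8s/\theta_r^2$. Let $L^*$ consist of $m$ elements of $U$ with the largest $x_c$.

By (4) and union bounds, with probability $\ge1-3e^{-s}$ the errors in this round satisfy
$$
\begin{aligned}
-z(D)&\le\sqrt{|D|(m+s)/(2N)}&&\text{for all }D\subseteq L^*,\\
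z(R)&\le\sqrt{|R|(u+s)/(2N)}&&\text{for all }R\subseteq U,\\
-z_w&\le\sqrt{s/(2N)}&&\text{if }w\in U.
\end{aligned}
$$
The total failure probability over all rounds is at most $3\sum_{r\ge1}e^{-(r+2)\ell}\le e^{-\ell}$. Assume that no round fails.

*Part (i).* Let $D=L^*\setminus U'$, $d=|D|$ and $R=U'\setminus L^*$. If $d=0$, then $A_m(U')=A_m(U)$. Otherwise $|R|=u'-m+d\ge d$ and $d/|R|\le m/u'$. Let $D'$ consist of the $d$ elements of $R$ with the smallest errors. Then
$$z(D')\le\frac d{|R|}z(R)\le\sqrt{m\cdot\frac m{u'}\cdot\frac{u+s}{2N}}\le\sqrt{\frac{m(2m+s)}{2N}}\le\frac{\theta_r\sqrt m}2.$$
Also $-z(D)\le\sqrt{m(m+s)/(2N)}\le\theta_r\sqrt m/2$.

The elements of $D'$ were kept and those of $D$ were dropped, so
$$x(D)-x(D')\le z(D')-z(D)\le\theta_r\sqrt m.$$
Since $(L^*\setminus D)\cup D'$ is an $m$-element subset of $U'$, we get $A_m(U')\ge A_m(U)-\theta_r/\sqrt m$. Part (i) follows from $\sum_r\theta_r\le\theta$.

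*Part (ii).* If $w$ is dropped in this round, its estimate is at most the average estimate over $U'$. Hence
$$x_w\le\frac{x(U')}{u'}+\frac{z(U')}{u'}-z_w\le A_m(Q)+\sqrt{\frac{2+s}{2N}}+\sqrt{\frac s{2N}}\le A_m(Q)+\theta.\qquad∎$$

### B.2. Proof of Theorem 4

Let $K=|C|$, so that $K\le\min(n,\lambda)$ and $\rho\ge1$. The calls to HALVE are valid because $2^j\le n$ and $\ell_j\ge2^j$. For all $j$,
$$t+\theta\le\tau_j\le t+\theta+\frac{3\theta}{1-2^{-1/2}}<t+12\theta.$$

For the analysis, draw in advance all labels and all runs of HALVE, for every candidate and level. These are mutually independent. By (4) with $s=2(n+\lambda)$, except with probability $2K2^ne^{-2(n+\lambda)}\le e^{-\lambda}$,
$$\Big|\frac1{|D|}\sum_{c\in D}(y_{c,a}-\tilde p_{c,a})\Big|\le\frac\theta{\sqrt{|D|}}\quad\text{for all }a\in C\text{ and all nonempty }D\subseteq S.\tag{5}$$
Fix labels satisfying (5). All remaining probabilities are over the runs of HALVE. For a given candidate $a$, write $A_m=A_m(S)$.

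**Claim 1.** *If $v(a)\le t$, no level rejects $a$.*

By (5), every label of $a$ is at most $t+\theta$, which exceeds neither threshold.

**Claim 2.** *If $y_{w,a}>t+16\theta$ for some $w\in S$, then each level $j$ rejects $a$ with probability $\ge1-e^{-\ell_j}$.*

By (5), $\tilde p_{w,a}>t+15\theta$. Suppose that the conclusions of Lemma 3 hold for this $w$ at level $j$. If $A_{2^j}\le t+14\theta$, part (ii) puts $w$ in $L$, and its label rejects $a$. Otherwise part (i) and (5) show that the average label on $L$ exceeds $t+12\theta>\tau_j$.

**Claim 3.** *For every $a$ and $1\le j\le J$, the probability that $j$ is the first level to reject $a$ is at most $e^{-\ell_{j-1}}$.*

If some label of $a$ exceeds $t+16\theta$, apply Claim 2 to level $j-1$. Otherwise, level $j$ can reject only if some set of size $2^j$ has average label above $\tau_j$. If there is no such set, the claim is trivial. If there is one, (5) gives
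$$A_{2^{j-1}}\ge A_{2^j}>\tau_j-\theta2^{-j/2}.$$
By Lemma 3(i) and (5), with probability $\ge1-e^{-\ell_{j-1}}$ the average label at level $j-1$ is at least
$$A_{2^{j-1}}-2\theta2^{-(j-1)/2}>\tau_j-3\theta2^{-(j-1)/2}=\tau_{j-1}.$$
In that event level $j-1$ rejects $a$.

**Correctness.** By Claim 1, SELECT returns an element if some candidate has $v(a)\le t$. If $v(a)>t+\epsilon=t+17\theta$, then (5) gives a label above $t+16\theta$. By Claim 2, such a candidate passes level $J$ with probability at most $e^{-\ell_J}\le e^{-2\lambda}$, since $2^J>K/2$. The probability that any such candidate is returned is at most $Ke^{-2\lambda}\le e^{-\lambda}$.

**Comparisons.** Since $n+\lambda\le2n\rho$, level $j$ costs $O(2^jn\rho/\epsilon^2)$ comparisons, including its labels. Let $W_a=2^j$ if the first level to reject $a$ is $j\ge1$, and let $W_a=0$ otherwise. At most one candidate is returned, and $2^J\le K$. So the total cost is
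$$O\Big(\frac{n\rho}{\epsilon^2}\Big(K+\sum_{a\in C}W_a\Big)\Big).$$

Given the labels, the $W_a$ are independent. Claim 3 and $\ell_{j-1}=2\rho2^j$ give
$$\mathbb E\,e^{\rho W_a}\le1+\sum_{j\ge1}e^{-\rho2^j}\le e.$$
By Markov's inequality, $\Pr(\sum_aW_a\ge2K)\le e^{K-2\rho K}\le e^{-\lambda}$. Outside this event the cost is $O(n\rho K/\epsilon^2)=O(n\lambda/\epsilon^2)$.

The three failure probabilities sum to at most $3e^{-\lambda}$. ∎

### B.3. Proof of Lemma 5

Every stage has $2^i<2n$. Hence, for $i\ge2$, the number of draws is at most $7in/2^i$, and the same expression bounds $|Q_1|$. Since $\theta_i=\epsilon/(6i(i+1))$, Lemma 3 shows that stage $i$ costs $O(i^92^{-i}n/\epsilon^2)$. These costs sum to $O(n/\epsilon^2)$. Also $h\le\sum_i70i^3=O(\log^4n)$.

Let $B$ be the tier of $a$. For $b\in B$ define
$$U_t(b)=\{c\in B:\tilde p_{c,b}>t\}.$$
Say that stage $i$ *starts well* if all earlier moves had true bias above $\epsilon/2$, the current anchor $b$ lies in $B$, and $|U_{t_{i+1}}(b)|<2^i$. The first stage starts well.

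Condition on a history in which stage $i$ starts well, with anchor $b$, and put $V=U_{t_{i+1}}(b)$. Consider three bad events.

1. Some $b'\in V\cup\{b\}$ has $|U_{t_i}(b')|\ge2^{i-1}$ and $Q_i\cap U_{t_i}(b')=\emptyset$. For $i\ge2$ this has probability at most $2^ie^{-3i}$. For $i=1$ it is impossible.
2. $|Q_i\cap V|\ge70i^3$. Since $\mathbb E|Q_i\cap V|\le7i$, this has probability at most $1/(10i^2)$.
3. In some iteration, HALVE violates Lemma 3(i) or the subsequent estimate errs by more than $\theta_i$. This has probability at most $140i^3e^{-8i}$.

Each bound is at most $1/(10i^2)$. Suppose that none of the three events occurs.

Every move in the stage then has true bias above $t_{i+1}>\epsilon/2$, so it goes strictly up in the ordering. If a move leaves $B$, conclusion (b) holds.

Otherwise, MST inside $B$ shows by induction that every new anchor lies in $V$. The new anchors are distinct elements of $Q_i\cap V$, so there are fewer than $70i^3$ of them. The stage therefore ends with an iteration that makes no move. For the final anchor $b'$ and the element $c$ found in that iteration,
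$$\max_{w\in Q_i}\tilde p_{w,b'}\le\tilde p_{c,b'}+\theta_i\le t_{i+1}+3\theta_i=t_i.$$
If $i=1$, this is conclusion (a), since $Q_1=S$ and $t_1=\epsilon$. If $i\ge2$, it shows that $Q_i$ misses $U_{t_i}(b')$. As the first bad event did not occur, $|U_{t_i}(b')|<2^{i-1}$, and stage $i-1$ starts well.

The total failure probability is at most $\frac3{10}\sum_{i\ge1}i^{-2}<\frac12$. ∎

### B.4. Proof of Lemma 6

The bound on the output size is immediate. If $\lambda\ge n$, no comparisons are made and the output $S$ contains the top element. Assume $\lambda<n$.

Call a check *accurate* if its error is less than $\epsilon/4$. By Hoeffding's inequality, given the past, a check is inaccurate with probability at most $e^{-\lambda}/(7n)$. So with probability $\ge1-e^{-\lambda}$, none of the first $7n$ checks is inaccurate. Assume this.

An accurate check that passes moves the base strictly up in the ordering. Among the first $7n$ checks, therefore, at most $n-1$ pass. At most $6\lambda<6n$ fail, since each run of CLIMB contributes at most one failure. Thus fewer than $7n$ checks are made in total, and all are accurate.

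**Comparisons.** The runs of CLIMB cost $O(n\lambda/\epsilon^2)$. Let $F$ be the number of checks. We have $F<7n$, and also $F=O(\lambda\log^4n)$ by Lemma 5. So the checks cost
$$O\Big(\frac{F\lambda+F\log n}{\epsilon^2}\Big)=O\Big(\frac{n\lambda+\lambda\log^5n}{\epsilon^2}\Big)=O\Big(\frac{n\lambda}{\epsilon^2}\Big).$$

**Correctness.** Without conditioning on the accuracy of the checks, each run of CLIMB satisfies (a) or (b) with probability $\ge1/2$ given the past. The number of such runs stochastically dominates a $\mathrm{Binomial}(6\lambda,1/2)$ variable. It is therefore at least $\lambda$, except with probability $e^{-4\lambda/3}\le e^{-\lambda}$.

Suppose that this event holds and that all checks are accurate. In a run satisfying (b), every check up to $b_g$ passes, so the base enters a higher tier. The base never moves down, so at most $k-1$ runs satisfy (b). If $\lambda\ge k$, some run satisfies (a) and adds an $\epsilon$-maximum to $C$. ∎

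### B.5. Proof of Theorem 7

Given the past, the phase with parameter $\lambda$ violates the conclusion of Lemma 6 or Theorem 4 with probability at most $2e^{-\lambda}+3e^{-6\lambda}\le3e^{-\lambda}$. Summing over $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$ gives at most $6e^{-\lambda_0}\le\delta$. Assume that there is no violation.

Any returned element then has $v(a)\le\epsilon/2+\epsilon/2=\epsilon$. In a phase with $\lambda\ge k$, the set $C$ contains an $\epsilon/2$-maximum, so SELECT returns an element. The algorithm therefore stops with $\lambda\le\max(\lambda_0,2k)$.

Each phase costs $O(n\lambda/\epsilon^2)$ and $\lambda$ doubles between phases. The total is $O(\frac n{\epsilon^2}(k+\log\frac1\delta))$. ∎
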